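# Transformers are optimal metalearners, up to a factor of four, for every log-concave task distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Magen and Vardi showed that a linear attention layer trained by gradient descent is an almost optimal metalearner for Gaussian mixture classification when the task means are uniform on a sphere in a shared subspace. For that family, the optimal classifier is itself a linear attention layer. We ask what happens when it is not. We let the task means follow an arbitrary log-concave distribution, and compare the trained layer with an oracle that knows this distribution and has unlimited computation. We prove that if the oracle reaches error $\epsilon$ from $M$ in-context examples, then the trained layer reaches error $O(\epsilon\sqrt{\log(1/\epsilon)})$ from $4M+7$ examples. For the exponential loss the comparison is exact: the best attention layer with $4M+3$ examples is at least as good as the oracle with $M$. These results hold for every dimension, signal strength, covariance and error level. The factor $4$ in the exact comparison cannot be lowered to $1$, and without log-concavity the required factor can be $\Omega(d/\log d)$.

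## 1 Introduction

A metalearner uses past tasks to reduce the number of examples that it needs on a new task [2]. A pretrained transformer does this through in-context learning (ICL): what is common to the tasks is stored in the weights, and the new task is inferred from the prompt.

Magen and Vardi [1] asked whether a transformer can do this optimally. In their model, a task is a mixture of two Gaussians with means $\pm\mu$, and $\mu$ is uniform on a sphere of radius $R$ in an unknown $k$-dimensional subspace of $\mathbb R^d$. They proved that trained linear attention needs $\widetilde O(k/R^4)$ in-context examples. A learner that is told the subspace needs $\Omega(k/R^4)$. They proposed other data distributions as a direction for future work.

Their task distribution is very favorable to the architecture. By rotational symmetry, the Bayes classifier is $\operatorname{sign}(\hat\mu^\top\Pi x)$, where $\hat\mu$ is the signed average of the context and $\Pi$ projects onto the subspace. This rule is exactly a linear attention layer.

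Related tasks can share much more than a subspace. Their means may be nonnegative, monotone, bounded in $\ell_1$, or convex combinations of common prototypes. The Bayes classifier then integrates over a high-dimensional convex body, and attention cannot in general represent it. This leads to the following question.

> *When the optimal rule lies outside the architecture, can a trained transformer still compete with a learner that knows the entire task distribution?*

### 1.1 Our contribution

We answer this question positively for every log-concave task distribution. This class contains all Gaussians and the uniform distribution on every convex body in every affine subspace.

- **Optimality for each distribution.** Whatever error $\epsilon$ the oracle achieves with $M$ examples, the trained layer achieves $O(\epsilon\sqrt{\log(1/\epsilon)})$ with $4M+7$ (Theorem 3.1). Training is plain gradient descent on $\widetilde O(d^2/\epsilon)$ tasks.
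- **An exact comparison.** With $4M+3$ examples, the best attention layer has exponential loss at most that of the oracle with $M$ (Theorem 3.2). There is no error term.
- **No extra examples at constant error.** At context lengths of order $k/R^4$, the population-optimal layer comes within $O(1/R)$ of the oracle's error from the same examples. This holds for every log-concave distribution with the covariance of [1] (Theorem 3.3).
- **An estimation inequality.** For a log-concave signal in Gaussian noise, the best affine estimator at four times the signal-to-noise ratio is at least as accurate as the posterior mean (Theorem 3.4).

We also determine from the covariance spectrum when few-shot learning is possible (Corollary 3.5). Finally, we show that the exact comparison needs a factor larger than one, and that it fails without log-concavity (Proposition 3.6).

### 1.2 Related Work

**In-context learning.** The closest works are Frei and Vardi [3] and Magen and Vardi [1]. Both analyze the max-margin limit of linear attention for means uniform on a sphere, and [1] takes its lower bound from Giraud and Verzelen [4]. For regression, [5, 6] identify the best predictor within the class of linear attention layers. More recent papers treat multiclass mixtures [7], robust classification [8], high-dimensional asymptotics [9] and Bayes optimality in a multimodal model [10]. To our knowledge, no earlier result compares the in-context sample complexity of a trained attention layer with that of the Bayes oracle for all log-concave task distributions.

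**Metalearning.** A large literature estimates a shared subspace and proves minimax rates over a class of task distributions [11, 12]. Our benchmark is chosen separately for each distribution, so it can use any structure that the distribution has.

**Log-concave measures.** The posterior of $\mu$ given a growing context is Eldan's stochastic localization process [13]. For isotropic priors, Theorem 3.4 with an unspecified constant follows from Guan's covariance bound [14], which underlies the solution of the slicing problem by Klartag and Lehec [15]. We need arbitrary covariances even when the prior is isotropic, because our proof changes the prior.

Our main external tool is Letwin's bound [16] on Fathi's Stein kernel [17]. Its unweighted case also appears in Chen and Klartag [18]. The use of Stein kernels along a Gaussian perturbation goes back to [19]. Near-optimality of linear estimators in the minimax sense is classical [20].

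## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\gamma$ for the standard Gaussian measure, and $a\wedge b=\min(a,b)$. The letters $c,C$ denote positive absolute constants that may change from line to line. A probability measure is *log-concave* if it has a log-concave density on the affine hull of its support.

### 2.1 Data Generation Setting

**Assumption 2.1.** Let $\pi$ be a probability measure on $\mathbb R^d$, and put $R^2=\mathbb E_\pi\|\mu\|^2$. A task is generated by drawing $\mu\sim\pi$. Its examples are
$$x_i=y_i\mu+z_i,\qquad y_i\sim\mathsf{Unif}(\{\pm1\}),\quad z_i\sim\mathsf N(0,I),$$
where $\mu$ and all $y_i,z_i$ are independent. Training tasks and the test task are independent draws of this kind.

### 2.2 Attention Model & Tokenization

A prompt with $N$ labeled examples and a query $x$ has the tokens $(x_1,y_1),\dots,(x_N,y_N),(x,0)$. The prediction is
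$$\hat y(\theta)=\hat\mu^\top Wx+b^\top x,\qquad \hat\mu=\frac1N\sum_{i=1}^Ny_ix_i,\qquad\theta=(W,b).$$

This is the convex parameterization of linear attention in [1, Appendix A], except that the label row $b$ of the key-query matrix is trained instead of being fixed to zero. If $\pi$ is symmetric, all our upper bounds also hold with $b=0$, because the population losses are convex and even in $b$.

For a fresh task with query label $y$, let
$$\operatorname{err}_N(\theta)=\mathbb P(\operatorname{sign}\hat y(\theta)\ne y),\qquad L_N(\theta)=\mathbb E\,e^{-y\hat y(\theta)}.$$

### 2.3 Gradient Descent

The training set contains $B$ tasks, each with $N$ context examples and one labeled query $(x_\tau,y_\tau)$. Let $\ell$ be the logistic or the exponential loss. Starting from $\theta_0=0$, we run
$$\theta_{s+1}=\theta_s-\alpha\nabla\widehat L(\theta_s),\qquad\widehat L(\theta)=\frac1B\sum_{\tau=1}^B\ell\big(y_\tau\hat y_\tau(\theta)\big).$$
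The step size satisfies $\alpha\le\rho^{-2}$, where $\rho^2=\max_\tau(1+\|\hat\mu_\tau\|^2)\|x_\tau\|^2$.

### 2.4 The Oracle Benchmark

The oracle knows $\pi$ and sees $M$ labeled examples and the query. Define
$$\operatorname{err}^*_M=\inf_F\mathbb P(\operatorname{sign}F\ne y),\qquad L^*_M=\inf_F\mathbb E\,e^{-yF},$$
where $F$ ranges over all measurable real functions of the prompt. No metalearner can beat these values, whatever its architecture and amount of pretraining. Scaling the Bayes classifier by the best constant gives
$$L_M^*\le2\sqrt{\operatorname{err}_M^*(1-\operatorname{err}_M^*)}.\tag{1}$$

## 3 Main Results

**Theorem 3.1.** *Let $\pi$ be log-concave. Let $M\ge0$ and $\epsilon\in(0,1/2]$ satisfy $\operatorname{err}^*_M\le\epsilon$. If*
$$N\ge4M+7,\qquad B\ge\frac{Cd^2\log(1/\epsilon)}{\epsilon},\qquad\alpha T\ge\frac{d+4R^2}{\epsilon},$$
*then, in expectation over the training tasks,*
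$$\mathbb E\operatorname{err}_N(\theta_T)\le C\epsilon\sqrt{\log(1/\epsilon)}.$$

**Theorem 3.2.** *For every log-concave $\pi$, every $M\ge0$ and every $N\ge4M+3$, there is $\theta$ with*
$$L_N(\theta)\le L^*_M.$$

Several points are worth noting.

- The context length has no logarithmic overhead. Theorem 3.1 also preserves the oracle's error exponent, since its bound is $\epsilon^{1-o(1)}$.
- Training uses no regularization or early stopping, and the data need not be separable.
- The oracle's error is not determined by two moments of $\pi$. In dimension one it is at most $e^{-\sigma^2/2}$ for $\pi=\mathsf{Unif}[\sigma,3\sigma]$. For the Gaussian with the same mean and variance it is $\Omega(1/\sigma)$ as $\sigma\to\infty$. The trained layer follows the oracle in both cases.
- Unlike [1], we use the same task distribution and context length in training and testing. We also do not optimize $B$.

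The factor $C$ makes Theorem 3.1 most useful for small errors. The next result covers constant errors, at the population level. Let $C_P$ be the least constant such that $\operatorname{Var}_\pi h\le C_P\mathbb E_\pi\|\nabla h\|^2$ for all smooth $h$.

**Theorem 3.3.** *Let $\pi$ have covariance $\Sigma$ and $C_P<\infty$, and let $M\ge1$. Suppose that the population logistic loss of $\theta$ on prompts of length $M$ is within $\eta$ of its infimum over all parameters. Then*
$$\operatorname{err}_M(\theta)\le\operatorname{err}^*_M+2(M+1)C_P\sqrt{\operatorname{tr}\Sigma}+\sqrt{2\eta}.$$

For log-concave $\pi$, the recently proved Kannan–Lovász–Simonovits conjecture states that $C_P\le C\lambda_{\max}(\Sigma)$ [21, 22]. So if $\Sigma=(R^2/k)\Pi$ and $M=O(k/R^4)$, the middle term is $O(1/R)$. The same holds for the sphere prior of [1] with $k\ge2$, which is not log-concave but has $C_P\le R^2/(k-1)$.

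The factor $4$ comes from an estimation inequality. For $\mu\sim\nu$ and independent $z\sim\gamma$, let
$$\operatorname{mmse}_\nu(t)=\mathbb E\big\|\mu-\mathbb E[\mu\mid\sqrt t\mu+z]\big\|^2.$$

**Theorem 3.4.** *If $\nu$ is log-concave with covariance eigenvalues $\lambda_1,\dots,\lambda_d$, then for all $t\ge0$,*
$$\operatorname{mmse}_\nu(t)\ge\sum_i\frac{\lambda_i}{1+4t\lambda_i}.$$

The right side is the error of the best affine estimator at signal-to-noise ratio $4t$.

For a measure $\nu$ with mean $m$ and covariance eigenvalues $\lambda_i$, define
$$S_t(\nu)=\mathbb E_\nu\|\mu\|^2-\sum_i\frac{\lambda_i}{1+t\lambda_i}=\|m\|^2+\sum_i\frac{t\lambda_i^2}{1+t\lambda_i}.\tag{2}$$
This is the signal energy that an affine estimator recovers from $t$ examples. It is nondecreasing and concave in $t$.

**Corollary 3.5.** *If $\pi$ is centered and log-concave and $M\ge1$, then*
$$\tfrac14e^{-6S_M(\pi)}\le\operatorname{err}^*_M\le C\,S_M(\pi)^{-1/5}.$$

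Thus small error is possible exactly when $S_M(\pi)$ is large. For covariance $(R^2/k)\Pi$ we have $S_M\asymp R^2\wedge(MR^4/k)$. Fix a small target error, and let $R$ exceed a large enough constant. Then the oracle and the trained layer both need $\Theta(1+k/R^4)$ examples, for every centered log-concave prior with this covariance.

**Proposition 3.6.**

1. *There is $c_0>1$ such that, for every large $M$, some log-concave $\pi$ satisfies $\inf_\theta L_N(\theta)>L_M^*$ for all $N\le c_0M$.*
2. *If $\pi$ is uniform on $\{\pm e_1,\dots,\pm e_d\}$ and $M=\lceil8\log(100d)\rceil$, then $\inf_\theta L_N(\theta)>L^*_M$ for all $N\le0.4d$.*

## 4 Proof Sketch

When errors are rare, they can come mostly from atypical tasks, which the moments of $\pi$ do not describe. We therefore compare both learners with the variational quantity
$$\mathcal E(t)=\inf_\nu\Big\{\operatorname{KL}(\nu\|\pi)+\tfrac12S_t(\nu)\Big\},\tag{3}$$
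where $\nu$ ranges over compactly supported log-concave probability measures. The first term measures how rare a family of tasks is. The second measures how easy it is. The function $\mathcal E$ is nonnegative, finite and nondecreasing.

**Upper bound for attention.** Reweight the prior by the exponential loss of a layer on each task. If $0\preceq W\preceq I$, this weight is a log-concave function of $\mu$, so the reweighted prior $\nu$ is again log-concave. For the best such layer, first-order optimality lets us compare its weights with the affine estimator fitted to $\nu$. This gives the following bound.

**Proposition 4.1.** *Let $\pi$ be log-concave and $N\ge2$. There is $\theta^\circ$ with $\|\theta^\circ\|^2\le d+4R^2$ and $L_N(\theta^\circ)\le e^{-\mathcal E(N-1)}$.*

**Lower bound for the oracle.** Draw the task from $\nu$ instead of $\pi$. Reveal the query in continuous time, and keep subtracting the current posterior mean. What remains is a standard Gaussian independent of the context, which no rule can classify. The entropy cost of this change of measure is at most $\operatorname{KL}(\nu\|\pi)$ plus half the energy of the posterior mean. Since $\nu$ is log-concave, Theorem 3.4 bounds that energy by $S_{4M+2}(\nu)$.

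**Proposition 4.2.** *Let $\pi$ be log-concave and $M\ge0$. Then*
$$L^*_M\ge e^{-\mathcal E(4M+2)},\qquad\operatorname{err}^*_M\ge\frac{c\,e^{-\mathcal E(4M+6)}}{\sqrt{1+\mathcal E(4M+6)}}.$$

The second inequality needs its own argument, because (1) would lose a factor of two in the exponent. Theorem 3.2 follows at once from the two propositions. Theorem 3.1 follows by adding standard optimization and generalization bounds.

## 5 Conclusion and Future Direction

For log-concave task distributions, full knowledge of the distribution and unlimited computation save at most a factor of about four in context length over one linear attention layer. For discrete task families the saving can be almost linear in the dimension.

Three questions remain open. The first is the best factor in Theorem 3.2, which lies in $(1,4]$. The second is whether the factor $\sqrt{\log(1/\epsilon)}$ in Theorem 3.1 is necessary. The third is whether a similar comparison holds for multiclass mixtures or softmax attention.

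## A Proof of Theorem 3.4

Call a log-concave vector *regular* if its density is $e^{-V}$ on a bounded open convex set and zero elsewhere, with $V$ smooth and convex near the closure of that set. Every isotropic log-concave law is a limit of regular isotropic laws, weakly and in second moments [18, Section 3].

**Theorem A.1** (Fathi [17]; Letwin [16, Theorem 2.5]). *Let $X_0$ be regular, with mean zero and identity covariance. There is a bounded symmetric random matrix $H_0$, a function of $X_0$, such that*
$$\mathbb E[X_0h(X_0)]=\mathbb E[H_0\nabla h(X_0)],\qquad\mathbb E\operatorname{tr}(AH_0AH_0)\le2\operatorname{tr}(A^2)$$
*for every smooth $h:\mathbb R^d\to\mathbb R$ and every symmetric matrix $A$.*

Write $\mathsf m(X)=\mathbb E\|X-\mathbb E[X\mid X+z]\|^2$. The next lemma lets us reduce large variances before applying Theorem A.1.

**Lemma A.2.** *Let $X$ be bounded and log-concave, and let $G=\operatorname{diag}(s_1,\dots,s_d)\succ0$. Then $\mathsf m(G^{1/2}X)$ is nondecreasing in each $s_i$.*

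*Proof.* Let $a$ and $A$ be the posterior mean and covariance of $X$ given $G^{1/2}X+z$. Then $\mathsf m(G^{1/2}X)=\mathbb E\operatorname{tr}(GA)$.

This observation is equivalent to observing, for each $i$, a Brownian motion with drift $X_i$ up to time $s_i$. As $s_i$ grows, the filtering equation reads $da=Ae_i\,d\bar Z$, where $\bar Z$ is a scalar Brownian motion. Since $\mathbb EA=\mathbb EXX^\top-\mathbb Eaa^\top$, we get $\partial_{s_i}\mathbb EA=-\mathbb E[Ae_ie_i^\top A]$. Hence
$$\partial_{s_i}\mathbb E\operatorname{tr}(GA)=\mathbb E(A-AGA)_{ii}.$$

The posterior is a log-concave measure multiplied by $e^{-x^\top Gx/2}$. The Brascamp–Lieb inequality gives $A\preceq G^{-1}$, and therefore $AGA\preceq A$. ∎

*Proof of Theorem 3.4.* The case $t=0$ is trivial. By scaling, translating, rotating and restricting to the affine hull, it suffices to prove
$$\mathsf m\big(\operatorname{diag}(\lambda_i)^{1/2}X_0\big)\ge\sum_i\frac{\lambda_i}{1+4\lambda_i}$$
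for isotropic log-concave $X_0$ and positive $\lambda_i$.

The quantity $\mathsf m(X)$ is the infimum of $\mathbb E\|X-h(X+z)\|^2$ over bounded continuous $h$. It is therefore upper semicontinuous under weak convergence with convergence of second moments. So we may assume that $X_0$ is regular.

Put $\sigma_i=\lambda_i\wedge\frac12$ and $X=\operatorname{diag}(\sigma_i)^{1/2}X_0$. By Lemma A.2, it suffices to bound $\mathsf m(X)$ from below. Let $H_{ij}=\sqrt{\sigma_i\sigma_j}(H_0)_{ij}$. Theorem A.1 gives $\mathbb E[Xh(X)]=\mathbb E[H\nabla h(X)]$. With $A=\operatorname{diag}(\beta_i\sigma_i)$ for real numbers $\beta_i$, it also gives
$$\sum_{i,j}\beta_i\beta_j\,\mathbb EH_{ij}^2\le2\sum_i\beta_i^2\sigma_i^2.\tag{4}$$

Set $\xi=X-Hz$. For smooth compactly supported $h$, both $\mathbb E[Xh(X+z)]$ and $\mathbb E[Hz\,h(X+z)]$ equal $\mathbb E[H\nabla h(X+z)]$. Thus $\mathbb E[\xi\mid X+z]=0$. For $r=X-\mathbb E[X\mid X+z]$ we obtain
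$$\mathbb Er_i\xi_i=\mathbb EX_i\xi_i=\sigma_i,\qquad\mathbb E\xi_i^2=\sigma_i+\sum_j\mathbb EH_{ij}^2.$$

Choose weights $\omega_i\in[\frac12,1]$. Expanding $\sum_i\mathbb E(r_i-\omega_i\xi_i)^2\ge0$ and using the symmetry of $H$ yields
$$\mathsf m(X)\ge\sum_i(2\omega_i-\omega_i^2)\sigma_i-\sum_{i,j}\frac{\omega_i^2+\omega_j^2}{2}\,\mathbb EH_{ij}^2.$$
Let $\beta_i=\omega_i^2+\frac14$. Then
$$\beta_i\beta_j-\tfrac12(\omega_i^2+\omega_j^2)=(\omega_i^2-\tfrac14)(\omega_j^2-\tfrac14)\ge0.$$
So (4) gives
$$\mathsf m(X)\ge\sum_i\big[(2\omega_i-\omega_i^2)\sigma_i-2\beta_i^2\sigma_i^2\big].$$

We now choose the weights.

- **If $\lambda_i\le\frac14$,** take $\omega_i=1/(1+4\lambda_i)$. Since $1-\omega_i=4\lambda_i\omega_i$, the summand equals $\omega_i\lambda_i+2\lambda_i^2(2\omega_i^2-\beta_i^2)$. The second term is nonnegative, because $\omega^2+\frac14\le\sqrt2\,\omega$ on $[\frac12,1]$.
- **If $\lambda_i>\frac14$,** take $\omega_i=\frac12$. The summand is $\frac34\sigma_i-\frac12\sigma_i^2\ge\frac12\sigma_i=\frac{\lambda_i}2\wedge\frac14$.

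In both cases the summand is at least $\lambda_i/(1+4\lambda_i)$. ∎

## B Proof of Proposition 4.1

Given $\mu$, we have $\hat\mu=\mu+z/\sqrt N$ and $yx=\mu+z'$, where $z,z'$ are independent standard Gaussians. Put $w=W^\top\hat\mu+b$. Integrating over $z'$ gives
$$\mathbb E\big[e^{-y\hat y}\mid\mu,z\big]=\exp\big(-\tfrac12\|\mu\|^2+\tfrac12\|w-\mu\|^2\big).\tag{5}$$

Let $\mathcal K$ be the convex set of pairs $(W,b)$ with $W$ symmetric and $0\preceq W\preceq I$. For $\theta\in\mathcal K$, integrating also over $z$ gives $\mathbb E[e^{-y\hat y}\mid\mu]=e^{g_\theta(\mu)}$. Here, with $r=b-(I-W)\mu$,
$$2g_\theta(\mu)=-\|\mu\|^2+r^\top(I-W^2/N)^{-1}r-\log\det(I-W^2/N).$$
This function has three properties.

1. It is smooth and convex in $\theta$, since it is a logarithmic moment generating function.
2. It is concave in $\mu$, since $(1-\kappa)^2\le1-\kappa^2/N$ for each eigenvalue $\kappa\in[0,1]$ of $W$.
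3. It satisfies $2g_\theta(\mu)\ge\|r\|^2-\|\mu\|^2$.

**The reweighted prior.** For an integer $j$ with $\pi(\|\mu\|\le j)>0$, let
$$L^{(j)}(\theta)=\int_{\|\mu\|\le j}e^{g_\theta}\,d\pi.$$
By property 3, this function is coercive on $\mathcal K$, so it has a minimizer $\theta_j$. Define
$$d\nu=\frac{e^{g_{\theta_j}}\mathbf 1\{\|\mu\|\le j\}}{L^{(j)}(\theta_j)}\,d\pi.$$
By property 2, $\nu$ is log-concave. It is also compactly supported, so it is admissible in (3).

First-order optimality says that $\langle\mathbb E_\nu\nabla_\theta g_{\theta_j},\theta-\theta_j\rangle\ge0$ for all $\theta\in\mathcal K$. By property 1, it follows that $\mathbb E_\nu g_{\theta_j}\le\mathbb E_\nu g_\theta$. Hence, for every $\theta\in\mathcal K$,
$$\log L^{(j)}(\theta_j)=\mathbb E_\nu g_{\theta_j}-\operatorname{KL}(\nu\|\pi)\le\mathbb E_\nu g_\theta-\operatorname{KL}(\nu\|\pi).\tag{6}$$

**The comparison weights.** Let $m$ and $\Sigma$ be the mean and covariance of $\nu$, and let $t=N-1$. Choose
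$$W=t\Sigma(I+t\Sigma)^{-1},\qquad b=(I-W)m.$$
The eigenvalues of $W$ are $\kappa_i=t\lambda_i/(1+t\lambda_i)$. Using $-\log(1-s)\le s/(1-s)$, we get
$$2\mathbb E_\nu g_\theta\le-\mathbb E_\nu\|\mu\|^2+\sum_i\frac{(1-\kappa_i)^2\lambda_i+\kappa_i^2/N}{1-\kappa_i^2/N}.$$

Since $(1-\kappa_i)\lambda_i=\kappa_i/t$ and $1/t-1/N=1/(tN)$, the numerator equals $(\kappa_i/t)(1-\kappa_i/N)$. Each fraction is therefore at most $\kappa_i/t=\lambda_i/(1+t\lambda_i)$. By (2), $2\mathbb E_\nu g_\theta\le-S_t(\nu)$. Substituting in (6) gives
$$L^{(j)}(\theta_j)\le e^{-\mathcal E(N-1)}\le1.$$

**Removing the truncation.** Fix an admissible $j_0$. For $j\ge j_0$ we have $L^{(j_0)}(\theta_j)\le1$, so the sequence $(\theta_j)$ is bounded. Let $\theta^\circ=(W^\circ,b^\circ)$ be a limit point. Fatou's lemma gives $L_N(\theta^\circ)\le e^{-\mathcal E(N-1)}$.

Finally, Jensen's inequality and property 3 give
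$$0\ge2\log L_N(\theta^\circ)\ge\|b^\circ-(I-W^\circ)\mathbb E_\pi\mu\|^2-R^2.$$
Thus $\|b^\circ\|\le2R$. Also $\|W^\circ\|^2\le d$. ∎

## C Proof of Proposition 4.2

### C.1 Notations

Let $Y_t=t\mu+Z_t$, where $Z$ is a standard Brownian motion independent of $\mu$. The statistic $\sum_{i\le M}y_ix_i$ is sufficient for $\mu$, and given $\mu$ it has the law of $Y_M$. Write $v=yx=\mu+z'$ for the signed query.

Let $P_t$ be the law of $Y_t$ under $\pi$, and set
$$F_t(u)=\int e^{\mu^\top u-t\|\mu\|^2/2}\,d\pi(\mu),\qquad\Lambda_{t,u}(x)=\log\frac{F_{t+1}(u+x)}{F_t(u)}.$$
Given $Y_t=u$, the density of $v$ with respect to $\gamma$ is $e^{\Lambda_{t,u}}$. The gradient and Hessian of $\Lambda_{t,u}$ at $x$ are the posterior mean and covariance of $\mu$ given $Y_t=u$ and $v=x$. By the Brascamp–Lieb inequality, $0\preceq\nabla^2\Lambda_{t,u}\preceq I$.

Minimizing pointwise over the oracle's output gives
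$$\operatorname{err}_t^*=\frac12\iint e^{\Lambda_{t,u}(x)\wedge\Lambda_{t,u}(-x)}\,d\gamma\,dP_t,\qquad L_t^*=\iint e^{(\Lambda_{t,u}(x)+\Lambda_{t,u}(-x))/2}\,d\gamma\,dP_t.\tag{7}$$
These formulas define both quantities for real $t\ge0$. The error $\operatorname{err}^*_t$ is nonincreasing in $t$, because $Y_t$ is sufficient for the path up to time $t$.

Fix a compactly supported log-concave $\nu$ with $\operatorname{KL}(\nu\|\pi)<\infty$. Let $Q_t$ be the law of $Y_t$ under $\nu$, and let $a_t=\mathbb E_\nu[\mu\mid Y_t]$. Define
$$D_t(u)=-\int\Lambda_{t,u}\,d\gamma\ge0,\qquad V_t(u)=\int\Big\|\nabla\Lambda_{t,u}-\int\nabla\Lambda_{t,u}\,d\gamma\Big\|^2d\gamma,$$
and
$$f(t)=\operatorname{KL}\big(Q_t\otimes\gamma\,\big\|\operatorname{Law}_\pi(Y_t,v)\big)=\operatorname{KL}(Q_t\|P_t)+\mathbb E_{Q_t}D_t.$$
For every measurable $G\ge0$, Jensen's inequality gives
$$\int e^{-G}dP_t\ge\exp\big(-\operatorname{KL}(Q_t\|P_t)-\mathbb E_{Q_t}G\big).\tag{8}$$

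### C.2 The cost of an uninformative query

**Lemma C.1.** *For every $t\ge0$, $\;f(t)\le\operatorname{KL}(\nu\|\pi)+\frac12S_{4t+2}(\nu)$.*

*Proof.* Under the prior $\nu$, set
$$\tilde v=Y_{t+1}-Y_t-\int_t^{t+1}a_s\,ds=\mu+(Z_{t+1}-Z_t)-\int_t^{t+1}a_s\,ds.$$
The innovation $Y_s-\int_0^sa_r\,dr$ is a Brownian motion in the filtration of $Y$. Hence $(Y_t,\tilde v)$ has law $Q_t\otimes\gamma$.

Given $(\mu,Y_t)$, the drift $a_s$ is bounded and adapted to the increments of $Z$ after time $t$. By Girsanov's theorem, adding such a drift costs at most half its expected energy in relative entropy (see [23]). Thus
$$\operatorname{KL}\big(\operatorname{Law}(\tilde v\mid\mu,Y_t)\,\|\,\mathsf N(\mu,I)\big)\le\frac12\,\mathbb E\Big[\int_t^{t+1}\|a_s\|^2ds\,\Big|\,\mu,Y_t\Big].$$

Compare $(\mu,Y_t,\tilde v)$ under $\nu$ with $(\mu,Y_t,v)$ under $\pi$. The conditional law of $Y_t$ given $\mu$ is the same in both. The chain rule, followed by discarding $\mu$, gives
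$$f(t)\le\operatorname{KL}(\nu\|\pi)+\frac12\int_t^{t+1}\mathbb E_\nu\|a_s\|^2ds.$$

By Theorem 3.4,
$$\mathbb E_\nu\|a_s\|^2=\mathbb E_\nu\|\mu\|^2-\operatorname{mmse}_\nu(s)\le S_{4s}(\nu).$$
Concavity in $s$ bounds the integral by $S_{4t+2}(\nu)$. ∎

By (7), Jensen's inequality in $x$, and (8),
$$L^*_M\ge\int e^{-D_M}dP_M\ge e^{-f(M)}.$$
Applying Lemma C.1 and optimizing over $\nu$ proves the first inequality of Proposition 4.2.

### C.3 From the loss to the classification error

The quantity $V_t$ measures how far $\Lambda_{t,u}$ is from being affine. We show that it is controlled by the growth of $f$.

**Lemma C.2.** *The function $f$ is locally absolutely continuous, and $f'(t)\ge\frac12\mathbb E_{Q_t}V_t$ almost everywhere.*

*Proof.* Let $P_t^x$ be the law of $Y_t$ under the prior $\pi(\cdot\mid v=x)$. The chain rule gives
$$f(t)=f(0)+\int\operatorname{KL}(Q_t\|P_t^x)\,d\gamma(x).$$
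Under that prior, the posterior mean at time $s$ is $\nabla\Lambda_{s,Y_s}(x)$. The mismatched estimation identity [24] states that
$$\operatorname{KL}(Q_t\|P_t^x)=\frac12\int_0^t\mathbb E_\nu\|a_s-\nabla\Lambda_{s,Y_s}(x)\|^2ds.$$
It follows from Itô's formula for the log-likelihood ratio. The stochastic integral has mean zero, because $a_s$ is bounded and $\nabla\Lambda_{s,u}(x)$ is $1$-Lipschitz in $u$.

Since $a_s$ does not depend on $x$, the $\gamma$-average of $\|a_s-\nabla\Lambda_{s,Y_s}(x)\|^2$ is at least $V_s(Y_s)$. ∎

**Lemma C.3.** *Let $\Lambda$ be smooth, with $0\preceq\nabla^2\Lambda\preceq I$ and $\int e^\Lambda d\gamma=1$. Put $D=-\int\Lambda\,d\gamma$, $\;g=\int\nabla\Lambda\,d\gamma$ and $V=\int\|\nabla\Lambda-g\|^2d\gamma$. Then*
$$\int e^{\Lambda(x)\wedge\Lambda(-x)}d\gamma(x)\ge\frac{c\,e^{-D-\sqrt{6V}}}{\sqrt{1+D}}.$$

*Proof.* A Gaussian shift, the convexity bound $\Lambda(x+g)\ge\Lambda(x)+g^\top\nabla\Lambda(x)$ and Jensen's inequality give
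$$1=\int e^{\Lambda(x+g)-g^\top x-\|g\|^2/2}d\gamma\ge e^{-D+\|g\|^2/2}.$$
So $\|g\|^2\le2D$.

Rotate so that $g=\|g\|e_1$, and write $x=(s,x')$. For a scalar standard Gaussian $\zeta$, let
$$\bar\Lambda(x')=\mathbb E\Lambda(\zeta,x'),\qquad p(x')=\mathbb E\,\partial_1\Lambda(\zeta,x').$$
Average the inequality $\Lambda(s,x')\ge\Lambda(\zeta,x')+(s-\zeta)\partial_1\Lambda(\zeta,x')$ over $\zeta$. Since $\mathbb E[\zeta\,\partial_1\Lambda]=\mathbb E\,\partial_{11}\Lambda\le1$, we get
$$\Lambda(s,x')\ge\bar\Lambda(x')+s\,p(x')-1.\tag{9}$$

Now let $x'$ be standard Gaussian. The function $\bar\Lambda$ has mean $-D$. Its variance is at most $V$, by the Gaussian Poincaré inequality and because $g$ has no $x'$ component. The minimum $\bar\Lambda(x')\wedge\bar\Lambda(-x')$ is the even part of $\bar\Lambda$ minus the absolute value of its odd part. Therefore
$$\mathbb E[\bar\Lambda(x')\wedge\bar\Lambda(-x')]\ge-D-\sqrt V.$$
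The function $p$ has mean $\|g\|$ and variance at most $V$, so
$$\mathbb E\max(|p(x')|,|p(-x')|)\le\kappa:=\|g\|+\sqrt{2V}.$$

Apply (9) at $x$ and at $-x$, and use Jensen's inequality in $x'$. This gives
$$\int e^{\Lambda(x)\wedge\Lambda(-x)}d\gamma\ge e^{-D-\sqrt V-1}\,\mathbb Ee^{-\kappa|\zeta|}\ge\frac{c\,e^{-D-\sqrt V}}{1+\kappa},$$
where the last step restricts to $|\zeta|\le1/(1+\kappa)$. Finally, $1+\kappa\le(1+\sqrt{2D})e^{\sqrt{2V}}$ and $1+\sqrt2\le\sqrt6$. ∎

*Proof of the second inequality of Proposition 4.2.* Insert Lemma C.3 in (7), and apply (8) with
$$G=D_t+\sqrt{6V_t}+\tfrac12\log(1+D_t).$$
Use concavity of the square root and the logarithm, the bound $\mathbb E_{Q_t}D_t\le f(t)$, and Lemma C.2. For almost every $t$ we obtain
$$\operatorname{err}^*_t\ge\frac{c\exp\big(-f(t)-\sqrt{12f'(t)}\big)}{\sqrt{1+f(t)}}.\tag{10}$$

It remains to choose $t$. On $[M,M+1]$, let $U(t)=12+f(M+1)-f(t)$. This is at least $12$, since $f$ is nondecreasing. We have
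$$\int_M^{M+1}\frac{f'(t)}{U(t)^2}\,dt=\frac1{12}-\frac1{U(M)}<\frac1{12}.$$
So $\sqrt{12f'(t)}\le U(t)$ on a set of positive measure. At a point of this set where (10) holds,
$$\operatorname{err}_M^*\ge\operatorname{err}_t^*\ge\frac{c\,e^{-12}e^{-f(M+1)}}{\sqrt{1+f(M+1)}}.$$

The right side decreases in $f(M+1)$. Apply Lemma C.1 at time $M+1$ and optimize over $\nu$. ∎

## D Remaining Proofs for Section 3

### D.1 Proof of Theorem 3.2

Since $N-1\ge4M+2$, Propositions 4.1 and 4.2 give
$$L_N(\theta^\circ)\le e^{-\mathcal E(N-1)}\le e^{-\mathcal E(4M+2)}\le L_M^*.\qquad∎$$

### D.2 Proof of Theorem 3.1

**The comparator.** Put $E=\mathcal E(4M+6)$. Proposition 4.1 gives $L_N(\theta^\circ)\le e^{-E}$. If $E\ge\log(1/\epsilon)$, this is at most $\epsilon$. Otherwise Proposition 4.2 gives $e^{-E}\le C\epsilon\sqrt{1+\log(1/\epsilon)}$. Both training losses satisfy $\ell(s)\le e^{-s}$, so
$$\mathbb E\widehat L(\theta^\circ)\le C\epsilon\sqrt{\log(1/\epsilon)}.\tag{11}$$

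**Optimization.** We use the standard argument for these losses [25]. The margin $y_\tau\hat y_\tau(\theta)$ equals $\langle\theta,\phi_\tau\rangle$ for a feature vector with $\|\phi_\tau\|\le\rho$. Both losses satisfy $0\le\ell''\le\ell$, so $0\preceq\nabla^2\widehat L\preceq\rho^2\widehat L\cdot I$.

Suppose that $\widehat L(\theta)\le1$ and $G=\nabla\widehat L(\theta)\ne0$. Along the ray $\theta-aG$ the loss first decreases. As long as it stays at most $1$,
$$\widehat L(\theta-aG)\le\widehat L(\theta)-a(1-a\rho^2/2)\|G\|^2.$$
Hence it cannot return to $1$ before $a=2/\rho^2$. Since $\widehat L(0)\le1$, induction gives
$$\widehat L(\theta_{s+1})\le\widehat L(\theta_s)-\tfrac\alpha2\|\nabla\widehat L(\theta_s)\|^2.$$

Together with convexity, this implies
$$\|\theta_{s+1}-\theta^\circ\|^2\le\|\theta_s-\theta^\circ\|^2-2\alpha\big(\widehat L(\theta_{s+1})-\widehat L(\theta^\circ)\big).$$
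Summing over $s$ and using monotonicity of the loss,
$$\widehat L(\theta_T)\le\widehat L(\theta^\circ)+\frac{d+4R^2}{2\alpha T}\le\widehat L(\theta^\circ)+\frac\epsilon2.\tag{12}$$

**Generalization.** The sets $\{\phi:\langle\theta,\phi\rangle\le0\}$ have VC dimension at most $p=d^2+d$. The fraction of training tasks with nonpositive margin is at most $\widehat L(\theta)/\log2$. By the relative deviation bound [26, Theorem 5.1], with probability at least $1-\delta$, all $\theta$ satisfy
$$\operatorname{err}_N(\theta)\le\frac{2\widehat L(\theta)}{\log2}+C\,\frac{p\log(2eB/p)+\log(4/\delta)}{B}.$$

Integrating this tail bound and using the assumption on $B$ gives
$$\mathbb E\operatorname{err}_N(\theta_T)\le3\,\mathbb E\widehat L(\theta_T)+C\epsilon.$$
Now apply (11) and (12). ∎

### D.3 Proof of Theorem 3.3

Work in an eigenbasis of $\Sigma$, and let
$$\Delta(t)=\sum_i\frac{\lambda_i}{1+t\lambda_i}-\operatorname{mmse}_\pi(t).$$

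**Reduction to estimation.** Let $p(v\mid\hat\mu)$ be the conditional density of the signed query. Let $q(v\mid\hat\mu)$ be the same density under the Gaussian prior with the mean and covariance of $\pi$.

The density $q$ is Gaussian, with a fixed covariance and a mean that is affine in $\hat\mu$. So $\log q(x\mid\hat\mu)-\log q(-x\mid\hat\mu)$ is the output of an attention layer. The excess logistic loss of this layer over the oracle is the expected relative entropy between the two conditional laws of $y$. By the chain rule, it is at most $\mathbb E\operatorname{KL}(p\|q)$.

The cross-entropy $-\mathbb E\log q(v\mid\hat\mu)$ depends only on first and second moments, so it equals the conditional entropy of $v$ in the Gaussian model. In either model, the conditional entropy is $h(z)+I(\mu;Y_{M+1})-I(\mu;Y_M)$. The identity $\frac d{dt}I(\mu;Y_t)=\frac12\operatorname{mmse}(t)$ of [27] therefore gives
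$$\mathbb E\operatorname{KL}(p\|q)=\frac12\int_M^{M+1}\Delta(t)\,dt.\tag{13}$$

**Bounding $\Delta$.** We claim that $\Delta(t)\le4t^2C_P^2\operatorname{tr}\Sigma$. This is trivial if $tC_P>\frac12$, so assume $tC_P\le\frac12$. We may also assume that $\pi$ is centered.

Let $Y=\sqrt t\mu+z$. Let $g(Y)$ be the difference between $\mathbb E[\mu_i\mid Y]$ and the best affine estimator of $\mu_i$. It is orthogonal to affine functions of $Y$ and grows at most linearly. Put $G(\mu)=\mathbb E[g\mid\mu]$. Gaussian integration by parts gives
$$\nabla G=\sqrt t\,\mathbb E[gz\mid\mu],\qquad\nabla^2G=t\,\mathbb E[g(zz^\top-I)\mid\mu].$$

Bessel's inequality gives $\mathbb E\|\nabla^2G\|^2\le2t^2\mathbb Eg^2$. Since $\mathbb E[gY]=0$, we have $\mathbb E\nabla G=-t\,\mathbb E[G\mu]$. As $\Sigma\preceq C_PI$, it follows that $\|\mathbb E\nabla G\|^2\le t^2C_P\operatorname{Var}G$. Apply the Poincaré inequality to $G$ and then to $\nabla G$:
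$$\operatorname{Var}G\le C_P\|\mathbb E\nabla G\|^2+C_P^2\,\mathbb E\|\nabla^2G\|^2\le\tfrac14\operatorname{Var}G+2t^2C_P^2\,\mathbb Eg^2.$$

On the other hand, $\mathbb Eg^2=\mathbb E[G\mu_i]\le\sqrt{\lambda_i\operatorname{Var}G}$. Hence $\mathbb Eg^2\le\frac83t^2C_P^2\lambda_i$. Summing over $i$ proves the claim.

By (13), the excess logistic loss of $\theta$ over the oracle is at most $2(M+1)^2C_P^2\operatorname{tr}\Sigma+\eta$. By Pinsker's inequality, the excess classification error is at most the square root of twice this quantity. ∎

### D.4 Proof of Corollary 3.5

Write $S=S_M(\pi)$. Restricting $\pi$ to growing balls in (3) gives $\mathcal E(t)\le\frac12S_t(\pi)$. By concavity, $S_{4M+2}(\pi)\le6S$. So (1) and Proposition 4.2 give
$$\operatorname{err}_M^*\ge\tfrac14(L_M^*)^2\ge\tfrac14e^{-6S}.$$

For the upper bound, use the layer with $W=M\Sigma(I+M\Sigma)^{-1}$ and $b=0$. Its margin is $\mu^\top W\mu+\xi$, where $\mathbb E\mu^\top W\mu=S$ and
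$$\mathbb E\xi^2=(1+1/M)\operatorname{tr}(W^2\Sigma)+\operatorname{tr}(W^2)/M\le3S.$$
The Carbery–Wright inequality [28] for quadratic polynomials gives $\mathbb P(\mu^\top W\mu\le\delta S)\le C\sqrt\delta$. The error is therefore at most $C\sqrt\delta+3/(\delta^2S)$. Take $\delta=S^{-2/5}$. ∎

### D.5 Proof of Proposition 3.6

In (5), $w$ is an affine estimator of $\mu$. So Jensen's inequality and (2) give, for every prior with finite second moment and every $\theta$,
$$L_N(\theta)\ge e^{-S_N(\pi)/2}.\tag{14}$$

**Part 1.** Take $d=M$ and $\mu=X/\sqrt M$, with $X$ uniform on $[-\sqrt3,\sqrt3]^d$. Then $S_N(\pi)=N/(M+N)$.

Let $a=\mathbb E[X_1\mid X_1+\zeta]$, where $\zeta$ is a standard Gaussian, and let $q=\mathbb Ea^2$. The estimator $a$ is bounded, so it differs from the best affine estimator $(X_1+\zeta)/2$. Hence $q>\frac12$.

The oracle may use the score $\mathbb E[\mu\mid\hat\mu]^\top x$. The coordinates are independent and $\mathbb E[aX_1]=q$, so
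$$L_M^*\le\Big(\mathbb E\,e^{(a^2/2-aX_1)/M}\Big)^M\longrightarrow e^{-q/2}\qquad(M\to\infty).$$
Choose $c_0>1$ with $c_0/(1+c_0)<q$, and apply (14).

**Part 2.** Rounding $\hat\mu$ coordinatewise recovers $\mu$, except with probability at most $2de^{-M/8}\le0.02$. So $\operatorname{err}_M^*\le\mathbb P(\zeta>1)+0.02<0.2$, and (1) gives $L_M^*\le0.8$.

On the other hand, $S_N(\pi)\le N/d$. For $N\le0.4d$, (14) gives $L_N(\theta)\ge e^{-0.2}>0.8$. ∎
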